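# Equal Reward Sharing in Threshold Collaboration with Log-Concave Costs: Optimality among Clock Auctions and a Cube-Root Gap to Truthful Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master must recruit at least $k$ of $N$ users with private i.i.d. costs. He can pay at most $R$ in total, and nobody works or is paid unless the threshold is met. The simplest mechanism offers each user the equal share $R/k$. We study how much better the master can do when the cost distribution function is continuous and log-concave. No descending clock auction has a higher success probability, for any $N$, $k$ and $R$. Dominant-strategy mechanisms can do strictly better, even with three users. When $N\ge 2k$, however, they add at most $O(k^{-1/6})$ to the success probability, with an absolute constant.

We then consider large markets, where $k/N\to\alpha\in(0,1)$ and the cost density is positive and Lipschitz near its $\alpha$-quantile. To reach a fixed success probability in $(1/2,1)$, the best dominant-strategy mechanism needs $\Theta(k^{1/3})$ less reward than equal sharing, whether or not it may randomize. The best Bayesian mechanism needs $\Theta(k^{1/2})$ less. Our construction also shows that the exponent $1/6$ above is sharp.

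**Index Terms.** Data acquisition, reward sharing, budget-feasible mechanisms, clock auctions, dominant strategies

## 1 Introduction

Many smartphone services are worthless until enough users contribute. A live traffic map, for example, needs a minimum number of phones to report their locations. Each report costs its owner energy and privacy, and the *master* who builds the service does not know these costs.

Duan *et al.* [1] modeled this problem with a threshold. The master announces a total reward $R$, to be shared equally if at least $k$ users join. In their main model, a failed collaboration costs nobody anything. With publicly known costs, the scheme succeeds exactly when $k$ users have cost at most $R/k$. With private costs it succeeds less often, because users fear sharing the reward with too many others. Capping the number of collaborators at $k$ removes this fear. We call the capped scheme *equal sharing*.

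The analysis in [1] optimizes $R$ within one scheme. It leaves open whether the reward should be shared equally at all. The master could bargain down cheap users and spend the savings on expensive ones, or collect bids and compute a personal price for everyone. This paper compares equal sharing with all such mechanisms. We keep the hard budget and the all-or-nothing rule, and assume i.i.d. costs with a continuous log-concave distribution function.

We obtain the following results.

- *Exact optimality among clock auctions:* No adaptive, randomized or discriminatory clock auction succeeds more often than equal sharing (Section 2.2). Log-concavity is necessary for this to hold in every instance. Moreover, one prior-free auction is optimal among clock auctions for all thresholds at once.

- *A bound for all truthful mechanisms:* Equal sharing can be beaten in dominant strategies, but a truthful mechanism can rarely make up a shortfall of much more than $k^{1/3}$ users (Section 2.3). For $N\ge 2k$, the gain in success probability is $O(k^{-1/6})$, uniformly over $N$, $R$ and the cost distribution.

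- *A matching mechanism:* In large markets with a locally Lipschitz, positive density, we construct a deterministic truthful mechanism whose advantage is worth $\Omega(k^{1/3})$ extra reward (Section 3.2). It defers the information rents of expensive users to cost profiles in which cheap users are plentiful.

- *Comparison of incentive requirements:* In these markets, at a fixed success probability in $(1/2,1)$, clock auctions, truthful mechanisms and Bayesian mechanisms save $0$, $\Theta(k^{1/3})$ and $\Theta(k^{1/2})$, respectively, out of a reward of order $k$ (Section 3.4). We also determine the order of each gain in the master's profit.

### 1.1 Related Work

Our model belongs to budget-feasible mechanism design, initiated by Singer [2]. Prior-free mechanisms for large markets are studied in [3], [4], and the mechanism of [4] uses lotteries over two prices. With a prior, Ensthaler and Giebe [5] and Balkanski and Hartline [6] relax the budget to hold in expectation. For additive values, [6] shows that posted prices lose only an $O(k^{-1/2})$ fraction of the expected value when the budget covers $k$ sellers. Eden *et al.* [7] recently treated further objectives. Such guarantees do not control the probability of crossing a threshold, which changes by a constant when the expected number of collaborators moves by order $\sqrt k$. Moreover, no relaxation that also admits Bayesian mechanisms can prove our bound for truthful ones, by Proposition 2.

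Clock auctions [8] are attractive because they are obviously strategy-proof [9]. A uniform descending clock under a hard budget was proposed in [10]. The closest work to ours is by Jarman and Meisner [11], who study an additive objective under a hard budget. They identify settings in which clock auctions are optimal among strategy-proof mechanisms, with synchronous clocks for symmetric projects. Our Theorem 1 compares the whole distribution of the number of collaborators. Our Proposition 1 shows that symmetry and log-concavity alone do not make clock auctions optimal among strategy-proof mechanisms, even for an additive objective. For the related problem of sharing the cost of an excludable project, Wang *et al.* [12] prove optimality of equal shares in certain cases with up to four agents.

Bayesian and dominant-strategy implementation are equivalent in standard linear environments [13]. Belloni *et al.* [14] show that a procurement budget can separate them, and solve the ex-post problem for two suppliers. We are not aware of earlier work that finds the order of these gaps for a threshold objective.

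Our proofs use Myerson's payment formula [15]. Testing a truthful mechanism against auxiliary priors is a familiar idea from competitive auctions [16], and we use a continuous family of priors to obtain a differential inequality. Rounding bid-independent offers goes back to Aggarwal *et al.* [17], and we round by the argument of Beck and Fiala [18]. The potential function in Appendix A is inspired by least-attained-service scheduling [19].

## 2 Collaborations in Markets of Any Size

### 2.1 System Model of Threshold Collaboration

There are $N$ users with private costs $c_1,\dots,c_N\ge0$. The costs are independent, with a common continuous distribution function $F$. Let $c_{(j)}$ be the $j$th smallest cost. A user's payoff is his payment, minus his cost if he is hired. The master needs $k\le N$ collaborators (this is $n_0$ in [1]).

Unless we say otherwise, $F$ is *log-concave*, meaning that $\log F$ is concave where $F>0$. This covers the uniform, exponential, lognormal and truncated Gaussian distributions [20].

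**Definition 1 (Mechanism).** A mechanism with total reward $R$ is a measurable, possibly randomized rule. It maps reported costs in the support of $F$ to a set of hired users and to nonnegative payments. Every outcome must satisfy three conditions.

1. *All or nothing:* Either at least $k$ users are hired (a *success*), or nobody is hired or paid.
2. *Hard budget:* The payments sum to at most $R$.
3. *Individual rationality:* Each hired user is paid at least his report.

The mechanism is *truthful* if honest reporting maximizes each user's expected payoff whatever the others report. It is *Bayesian* if honest reporting is a Bayes–Nash equilibrium.

**Definition 2 (Clock Auction).** All users start out active, with price $+\infty$. In each step the master picks an active user and lowers that user's price. The user stays if the new price covers his cost, and otherwise leaves permanently. After finitely many steps, the master hires some active users at their current prices, which must sum to at most $R$. All his choices may be random and may depend on the history.

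Clock auctions are truthful, and they include sequential posted prices. Equal sharing is the clock auction that offers $R/k$ to everyone and hires the first $k$ users who accept, provided that $k$ do. Write

$$p=R/k,\qquad q=F(p),\qquad T=|\{i:c_i\le p\}|.$$

Then $T$ is binomial with parameters $N$ and $q$, and equal sharing succeeds with probability

$$P_{\rm eq}(R)=\Pr(T\ge k).$$

Let $P_{\rm clock}(R)$, $P_{\rm DS}(R)$ and $P_{\rm B}(R)$ be the suprema of the success probability over clock auctions, truthful mechanisms and Bayesian mechanisms. Thus

$$P_{\rm eq}\le P_{\rm clock}\le P_{\rm DS}\le P_{\rm B}.$$

We write $P_{\det}(R)$ for the supremum over deterministic truthful mechanisms.

As in [1], a success earns the master a revenue $V$ and costs him the announced reward $R$. For any given $R\le V$, he therefore wants to maximize the success probability.

### 2.2 Collaboration under Clock Auctions

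**Theorem 1 (Optimal Clock Auction).**

(a) For all $N$, $k$ and $R$, we have $P_{\rm clock}(R)=P_{\rm eq}(R)$.

(b) Suppose that any number of users may be hired. A single clock auction, which does not depend on $F$, hires $n^*=\max\{n:nc_{(n)}\le R\}$ users, with $n^*=0$ if there is no such $n$. The number hired by any clock auction is stochastically dominated by $n^*$.

(c) If $F$ is continuous but not log-concave, then (a) fails for $N=k=2$ and some $R$.

Appendix A contains the proof.

Lowering the price of a user who is already cheap has two effects. If he stays, the master can offer more to the others. If he leaves, the master needs one more of them. The proof shows that the first effect never outweighs the second.

By (b), the same auction maximizes the expectation of every nondecreasing function of the number of collaborators. Among clock auctions with a given reward, it is therefore also optimal for the flexible revenue model proposed in [1].

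### 2.3 Collaboration under Truthful Mechanisms

A clock auction can learn that a user is expensive only by losing him. A sealed-bid mechanism can learn this and still hire him. The difference already matters with three users.

**Proposition 1.** Let $N=3$ and $R=120$, and let the costs be uniform on $[40,80]$.

(a) For $k=2$, we have $P_{\det}(R)>P_{\rm clock}(R)=1/2$.

(b) If any number of users may be hired, some deterministic truthful mechanism hires strictly more users in expectation than every clock auction.

Appendix B lists the two mechanisms.

The next theorem limits this advantage. It involves the largest point probability of $T$, discounted by the distance from the threshold:

$$\bar b=\max_{j}\ \Pr(T=j)\exp\Big(-\frac{|j-k|}{50k^{1/3}}\Big).$$

**Theorem 2 (Limit of Truthful Mechanisms).** There is an absolute constant $K$ such that, for all $N$, $k$, $R$, every truthful mechanism, and every integer $d\ge1$,

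$$\Pr(\text{success and }T\le k-d)\ \le\ K\,k^{1/3}\,\bar b\,\exp\Big(-\frac{d^{3/2}}{42\sqrt k}\Big).\tag{1}$$

Moreover, if $N\ge2k$, then

$$P_{\rm DS}(R)\le P_{\rm eq}(R)+Kk^{-1/6}.\tag{2}$$

We prove Theorem 2 in Appendix C.

The idea is that a truthful mechanism remains truthful under every prior. We gradually make the users below $p$ cheaper, without changing the distribution of $T$. If the mechanism often succeeds despite a large shortfall $k-T$, the budget forces a weighted success probability to grow exponentially along the way. This quantity is bounded, so it must have been small at the start.

## 3 Collaborations in Large Markets

### 3.1 System Model of a Large Market

Throughout this section, we fix $\alpha\in(0,1)$ and a log-concave $F$. We assume that $F$ has a density $f$ that is positive and Lipschitz near $F^{-1}(\alpha)$. We let $k\to\infty$ with $k/N\to\alpha$, and put

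$$p^*=F^{-1}(k/N).$$

The success probability of equal sharing rises from near $0$ to near $1$ over a range of rewards of width $\Theta(\sqrt k)$ around $kp^*$. Implied constants may depend on $F$, $\alpha$ and any other parameter that is declared fixed.

### 3.2 Mechanism Design under Dominant Strategies

Our main result measures the advantage of truthful mechanisms in units of reward.

**Theorem 3 (Cube-Root Law).** There are constants $0<\kappa_1<\kappa_2$ such that, for all large $k$ and all $R$ with $|R-kp^*|\le k^{3/5}$,

$$P_{\rm eq}(R+\kappa_1k^{1/3})\ \le\ P_{\det}(R)\ \le\ P_{\rm DS}(R)\ \le\ P_{\rm eq}(R+\kappa_2k^{1/3}).$$

In particular, at $R=kp^*$, both $P_{\det}$ and $P_{\rm DS}$ exceed $P_{\rm eq}$ by $\Theta(k^{-1/6})$.

The proof is in Appendix D. We describe the construction informally here.

Most users are offered a base price slightly below $R/k$. Call a user *cheap* if his cost is at most this price. A user who sees $m$ other cheap users has his offer raised by $w$ with probability about $\eta_m$, and lowered by $w$ with probability $\eta_m$.

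With $T$ cheap users in total, each cheap user sees $T-1$ others, while each remaining user sees $T$. Suppose that about $M$ users lie within distance $w$ of the base price on each side. The raised offers then gain about $M\eta_T$ collaborators, and the lowered offers lose about $M\eta_{T-1}$. Their effects on the total payment almost cancel. An increasing sequence $\eta$ therefore produces extra collaborators at almost the base price. We let $\eta$ rise while cheap users are scarce, and fall back to zero once they are plentiful.

This also explains the exponent. To cover a shortfall of $d$, the quantity $M\eta$ must climb by about $d$ for about $d$ steps. This requires $M\gtrsim d^2$, and hence $w\gtrsim d^2/k$. The part of the payment that does not cancel is about $wd^2\gtrsim d^4/k$. It catches up with the gain $d$ when $d$ is of order $k^{1/3}$.

The randomized version of this mechanism takes $O(N)$ arithmetic operations. We make no efficiency claim for the deterministic version.

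### 3.3 Mechanism Design under Bayesian Incentives

If the master can rely on the users' beliefs, he can replace each payment by its conditional expectation. This removes almost all fluctuation from his total payment.

**Proposition 2.**

(a) Some Bayesian mechanism with total reward $kp^*+O(\log^3k)$ succeeds with probability $1-O(k^{-2})$.

(b) For every $R$ with $Nq<k$, we have $P_{\rm B}(R)\le 2k/(k-Nq)^2$.

See Appendix E for the proof. At the reward in (a), Theorem 3 shows that every truthful mechanism fails with probability at least $1/2-o(1)$.

### 3.4 Comparison of Rewards and Profits

For each class $\mathcal X$ of mechanisms, define the least reward that reaches success probability $s$ and the master's optimal expected profit:

$$R_{\mathcal X}(s)=\inf\{R:P_{\mathcal X}(R)\ge s\},\qquad \Pi_{\mathcal X}=\sup_{0\le R\le V}(V-R)P_{\mathcal X}(R).$$

**Theorem 4.** Fix $s\in(1/2,1)$, and let $V=vk$ for a fixed $v>F^{-1}(\alpha)$. The gains over equal sharing are as follows.

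| Class $\mathcal X$ | $R_{\rm eq}(s)-R_{\mathcal X}(s)$ | $\Pi_{\mathcal X}-\Pi_{\rm eq}$ |
|---|---|---|
| Clock auctions | $0$ | $0$ |
| Truthful, deterministic or randomized | $\Theta(k^{1/3})$ | $\Theta(k^{1/3})$ |
| Bayesian | $\Theta(k^{1/2})$ | $\Theta(\sqrt{k\log k})$ |

Appendix F derives this from the preceding results.

## 4 Conclusion

For i.i.d. costs with a log-concave distribution function, equal sharing is the best clock auction for a threshold collaboration. In the large markets of Section 3, sealed bids with dominant strategies are worth $\Theta(k^{1/3})$ additional reward, and Bayesian incentives are worth strictly more.

Several questions remain. We have found the order of the cube-root term, but not its constant. Theorem 2 uses the all-or-nothing rule, so it does not cover mechanisms that hire or pay users in a failed collaboration. We also charge the master the whole announced reward, and a master who keeps the unspent part faces a different problem. Finally, it would be interesting to treat users with different cost distributions or unequal contributions.

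## Appendix A: Proof of Theorem 1

### A.1 Proof of part (a)

If $q=1$, equal sharing succeeds almost surely. If $q=0$, all costs exceed $R/k$ almost surely, so no mechanism succeeds. Assume $0<q<1$, and let $\tau=-\log q$.

Call $a_i=-\log F(\pi_i)$ the *depth* of an active user whose current price is $\pi_i$. The variables $-\log F(c_i)$ are independent standard exponentials. Hence, given the history, a user whose depth is increased by $t$ stays with probability $e^{-t}$.

If the auction hires at least $k$ users, then $k$ active users have prices summing to at most $kp$. By the concavity of $\log F$, their depths sum to at least $k\tau$.

We define a potential $U$ of the active users' depths.

- If fewer than $k$ users are active, let $U=0$.
- If the $k$ largest depths sum to at least $k\tau$, let $U=1$.
- Otherwise, let $\ell$ be the unique number for which the $k$ largest of the values $\max\{a_i,\ell\}$ sum to $k\tau$. Fewer than $k$ depths are at least $\ell$. Give each active user an independent Bernoulli variable with mean $s_i=e^{-(\ell-a_i)_+}$. Let $U$ be the probability that at least $k$ of these variables equal one.

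Initially all depths are zero, so $\ell=\tau$ and $U=P_{\rm eq}(R)$. At a success, $U=1$. By optional stopping, it suffices to show that $U$ is a supermartingale.

Fix an active user $i$ and the depths of the others. Let $u(a)$ be the potential when $a_i=a$, and let $u^-$ be the potential after $i$ leaves. We claim that

$$e^{-a}\big(u(a)-u^-\big)\ \text{ is nonincreasing in }a.\tag{3}$$

This gives $e^{-t}u(a+t)+(1-e^{-t})u^-\le u(a)$, which is the supermartingale inequality. The case $t=\infty$ follows by taking a limit.

We may assume that at least $k$ users are active. The function $u$ is continuous. Indeed, $\ell$ is continuous in $a$, and it tends to the $k$th largest depth as the sum of the $k$ largest depths rises to $k\tau$. Once that sum reaches $k\tau$, we have $u=1$, and (3) is clear.

In the remaining range, let $X$ be the sum of the other users' Bernoulli variables. Then

$$u=\Pr(X\ge k)+s_i\Pr(X=k-1).$$

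Removing user $i$ either leaves fewer than $k$ users or weakly increases $\ell$. Thus $u^-\le\Pr(X\ge k)$, and

$$u-u^-\ge s_i\Pr(X=k-1).\tag{4}$$

We now compute $u'$.

*Case $a<\ell$.* Here $\ell$ is locally constant and $s_i'=s_i$. Hence $u'=s_i\Pr(X=k-1)$.

*Case $a>\ell$.* Here $s_i=1$ and $\ell$ is strictly decreasing in $a$. Apart from finitely many values of $a$, no depth equals $\ell$. Suppose that $k-r$ depths exceed $\ell$, where $r\ge1$. Then $\ell'=-1/r$.

Let $X'$ be the sum of the Bernoulli variables of the users with depth below $\ell$, and let $X'_{-j}$ omit user $j$. We have $u=\Pr(X'\ge r)$, and $s_j'=s_j/r$ for these users. Therefore

$$u'=\frac1r\sum_{j:\,a_j<\ell}s_j\Pr(X'_{-j}=r-1)=\Pr(X'=r)=\Pr(X=k-1).$$

In both cases, (4) gives $u'\le u-u^-$. This proves (3).

### A.2 Proof of parts (b) and (c)

The argument above did not use the all-or-nothing rule. It shows, for every $k$, that a clock auction hires at least $k$ users with probability at most $\Pr(kc_{(k)}\le R)=\Pr(n^*\ge k)$.

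The following discrete version of the auction in [10] hires $n^*$ users. Offer $R$ to everyone, and stop if nobody accepts. Stage $n=1,2,\dots$ begins with at least $n$ active users, all at price $R/n$. Lower their prices to $R/(n+1)$ one at a time. As soon as exactly $n$ users are active, stop and hire them. If this never happens, go to stage $n+1$. Stage $n$ is reached exactly when $nc_{(n)}\le R$, which proves (b).

If a continuous $F$ is not log-concave, there are prices with $F(\pi_1)F(\pi_2)>F((\pi_1+\pi_2)/2)^2$. With $N=k=2$ and $R=\pi_1+\pi_2$, posting these prices beats equal sharing. This proves (c). ∎

## Appendix B: Proof of Proposition 1

Each row of the table describes a box in $[40,80]^3$. In that box, the users in the second column are hired, and each is paid the upper bound shown for his cost. Outside the boxes, nobody is hired.

| Row | Hired users | Other users | Volume |
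|---|---|---|---|
| 1 | $c_1\le60,\ c_2\le60$ | $c_3>60$ | 8000 |
| 2 | $c_1\le55,\ c_2\le65$ | $59<c_3\le60$ | 375 |
| 3 | $c_1\le61,\ c_3\le59$ | $c_2>60$ | 7980 |
| 4 | $c_2\le60,\ c_3\le60$ | $c_1>55$ | 10000 |
| 5 | $c_2\le60,\ c_3\le59$ | $c_1\le55$ | 5700 |
| 6 | $c_2\le60$ | $c_1>60,\ c_3>60$ | 8000 |
| 7 | $c_1\le80$ | $c_2>60,\ c_3>60$ | 16000 |
| 8 | $c_3\le60$ | $c_1>61,\ c_2>60$ | 7600 |
| 9 | $c_1\le61$ | $c_2>65,\ 59<c_3\le60$ | 315 |

The boxes are pairwise disjoint, and no row pays more than $120$.

Fix the reports of all users except $i$. A box that hires $i$ either misses the resulting line or meets it in an interval that starts at $40$ and ends at his payment. By disjointness, at most one such box meets the line. User $i$ therefore faces a posted price or no offer. So every subset of the rows defines a truthful mechanism.

Rows 1–5 obey the all-or-nothing rule and succeed with probability $32055/64000>1/2=P_{\rm eq}(120)$. Together with Theorem 1(a), this proves (a).

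All nine rows hire $(2\cdot32055+31915)/64000=96025/64000>3/2$ users in expectation. Since $\mathbb E[n^*]=3/2$, Theorem 1(b) gives (b). ∎

## Appendix C: Proof of Theorem 2

The cases $q\in\{0,1\}$ are trivial, as in Appendix A, so assume $0<q<1$. All implied constants in this appendix are absolute.

### C.1 The budget in logarithmic prices

Let $x(c)$ be the probability of success at the profile $c$. Let $x_i(c)$ be the probability that user $i$ is hired, and let $r_i(c)$ be his expected payment. Definition 1 gives

$$x_i\le x,\qquad \sum_ix_i\ge kx,\qquad \sum_ir_i\le kp\,x.\tag{5}$$

Fix $c_{-i}$, and set $x_i=0$ above the support of $F$. By Myerson's formula [15] and individual rationality, $x_i$ is nonincreasing in $c_i$ and

$$r_i(c)\ge c_ix_i(c)+\int_{c_i}^\infty x_i(z,c_{-i})\,dz.$$

Also $x_i=0$ for $c_i>R$. Hence there is a finite measure $\nu_i$ on prices, depending only on $c_{-i}$, such that for all but countably many $c_i$,

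$$x_i(c)=\nu_i([c_i,\infty)),\qquad r_i(c)\ge\int_{\pi\ge c_i}\pi\,d\nu_i(\pi).$$

Put $y(\pi)=\log(F(\pi)/q)$. By log-concavity, there is $h\ge0$ with $y(\pi)\le h(\pi-p)$ for all $\pi$. So (5) gives

$$\sum_i\int_{\pi\ge c_i}y(\pi)\,d\nu_i(\pi)\le h\sum_i(r_i-px_i)\le0.$$

Consequently, for almost every profile and every $\lambda>0$,

$$\lambda k\,x(c)\le\sum_i\int_{\pi\ge c_i}\big(\lambda-y(\pi)\big)\,d\nu_i(\pi).\tag{6}$$

### C.2 A family of priors

Given $c_i\le p$, the variable $-y(c_i)$ is exponential with mean $1$. Let $\mathbb E_\lambda$ refer to the i.i.d. prior in which this mean is changed to $\lambda$. The probability $q$ and the distribution of costs above $p$ are unchanged, so the distribution of $T$ does not depend on $\lambda$. Define

$$Y=\sum_{i:\,c_i\le p}\big(-y(c_i)\big).$$

The density of the new prior with respect to the original one is

$$\lambda^{-T}\exp\big((1-1/\lambda)Y\big).\tag{7}$$

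**Lemma 1.** Let $0\le\varepsilon\le1/2$, $\delta=3\varepsilon^2$ and $1\le\lambda\le1+\varepsilon$. Suppose that $g\ge0$ and $g(m)\le(1+\varepsilon)g(m+1)$ for $0\le m<N$. Then

$$\mathbb E_\lambda\big[x\,g(T)\,(Y+\delta T-\lambda k)\big]\ge0.$$

*Proof.* Let $\phi_i=(\delta-y(c_i))\mathbf 1_{\{c_i\le p\}}$. Then $\phi_i\ge0$ and $\sum_i\phi_i=Y+\delta T$.

Fix $c_{-i}$, and suppose that $m$ of its entries are at most $p$. Fix a price $\pi$ with $F(\pi)>0$, and write $y=y(\pi)$. With expectations taken over $c_i$ alone, we claim that

$$(\lambda-y)\,\mathbb E_\lambda\big[g(T)\mathbf 1_{\{c_i\le\pi\}}\big]\le\mathbb E_\lambda\big[g(T)\phi_i\mathbf 1_{\{c_i\le\pi\}}\big].\tag{8}$$

If $\pi\le p$, the left side is $q\,g(m+1)e^{y/\lambda}(\lambda-y)$ and the right side is $q\,g(m+1)e^{y/\lambda}(\lambda+\delta-y)$. So (8) holds.

If $\pi>p$, the right side is $q\,g(m+1)(\lambda+\delta)$, and the left side is

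$$q(\lambda-y)\big[g(m+1)+g(m)(e^y-1)\big].$$

We may assume $0\le y<\lambda$, since otherwise the left side is nonpositive. It then suffices to show that $(1+\varepsilon)(\lambda-y)(e^y-1)-y\le\delta$. Because $1+\varepsilon\le e^\varepsilon$ and $\lambda-y\le e^{\varepsilon-y}$, this expression is at most

$$e^{2\varepsilon}(1-e^{-y})-y\le e^{2\varepsilon}-1-2\varepsilon\le3\varepsilon^2.$$

This proves (8).

Now multiply (6) by $g(T)$ and take expectations. Since $\nu_i$ does not depend on $c_i$, we may integrate (8) against it. We obtain

$$\lambda k\,\mathbb E_\lambda[xg(T)]\le\sum_i\mathbb E_\lambda[g(T)\phi_ix_i]\le\mathbb E_\lambda[xg(T)(Y+\delta T)],$$

where the last step uses $x_i\le x$. ∎

### C.3 The differential inequality

Write $D=k-T$ for the shortfall. For an integer $d$ with $k^{1/3}\le d\le2k$, put

$$\varepsilon=\varepsilon_d=\sqrt{\frac d{12k}},\qquad g_d=(1+\varepsilon)^{D-d}\,\mathbf 1_{\{D\le d\}},\qquad Z(\lambda)=\mathbb E_\lambda[xg_d].$$

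As a function of $T$, the weight $g_d$ satisfies the hypothesis of Lemma 1, and $\delta k=d/4$. For $1\le\lambda\le1+\varepsilon$, differentiating (7) and applying the lemma gives

$$\begin{aligned}\lambda^2Z'(\lambda)&=\mathbb E_\lambda[xg_d(Y-\lambda T)]\\&\ge\mathbb E_\lambda\big[xg_d\big((\lambda+\delta)D-\delta k\big)\big]\\&\ge(\lambda+\delta)\,\mathbb E_\lambda[xg_d(D-d/4)].\end{aligned}$$

Let $A=(4/d)\,\mathbb E[g_d\,(d/2-D)_+]$, which does not depend on $\lambda$. Since $D-d/4\ge d/4-(d/2-D)_+$ and $0\le x\le1$, we get

$$Z'\ge\frac{\lambda+\delta}{\lambda^2}\cdot\frac d4\,(Z-A).$$

The coefficient of $Z-A$ is at least $d/6$. If $Z(1)>A$, then $Z-A$ grows by a factor of at least $e^{\varepsilon d/6}$ over $[1,1+\varepsilon]$. Also $Z(1+\varepsilon)\le\mathbb E[g_d]$. In all cases, therefore,

$$Z(1)\le A+e^{-\varepsilon d/6}\,\mathbb E[g_d].\tag{9}$$

We bound the two terms. Since $d\ge k^{1/3}$, we have $1/(50k^{1/3})\le\varepsilon/12$ and $\varepsilon d\ge12^{-1/2}$. Also $1+\varepsilon\ge e^{2\varepsilon/3}$. So, for each integer $t\ge0$, the definition of $\bar b$ gives

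$$(1+\varepsilon)^{-t}\Pr(D=d-t)\le\bar b\,e^{\varepsilon d/12}e^{-7\varepsilon t/12}.$$

Summing over $t$ yields $\mathbb E[g_d]=O(\bar b\,e^{\varepsilon d/12}/\varepsilon)$. Using $(t-d/2)_+\le(3/\varepsilon)e^{\varepsilon(t-d/2)/3}$, we also get

$$A\le\frac{12}{\varepsilon d}\,\bar b\,e^{-\varepsilon d/12}\sum_{t\ge0}e^{-\varepsilon t/4}=O\big(\bar b\,e^{-\varepsilon d/12}/\varepsilon\big).$$

As $12\sqrt{12}<42$, inequality (9) now implies

$$\varepsilon_d\,\mathbb E[xg_d]=O\Big(\bar b\exp\Big(-\frac{d^{3/2}}{42\sqrt k}\Big)\Big).\tag{10}$$

### C.4 Summing over shortfalls

Suppose that $D=j$, where $k^{1/3}\le j\le k$. The interval $[j,j+\sqrt{k/j}\,]$ lies inside $[j,2j]$ and contains at least $\sqrt{k/j}$ integers $d$. For each of them, $\varepsilon_d\ge\sqrt{j/(12k)}$ and $g_d\ge e^{-1/\sqrt6}$. Hence, for every integer $d_0\ge k^{1/3}$,

$$\mathbf 1_{\{D\ge d_0\}}\le6\sum_{d=d_0}^{2k}\varepsilon_dg_d.$$

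Multiply by $x$, take expectations, and apply (10). We have $d^{3/2}\ge d_0^{3/2}+(d-d_0)^{3/2}$ and $\sum_{t\ge0}\exp(-t^{3/2}/(42\sqrt k))=O(k^{1/3})$. This proves (1) for $d\ge k^{1/3}$.

For smaller $d$, the exponential factor in (1) is at least $e^{-1/42}$, and $\Pr(1\le D<k^{1/3})\le e^{1/50}k^{1/3}\bar b$. So (1) holds for all $d\ge1$.

Finally, let $N\ge2k$. If $|j-k|\le k/2$, Stirling's formula gives

$$\Pr(T=j)\le\binom Nj\Big(\frac jN\Big)^j\Big(1-\frac jN\Big)^{N-j}=O\Big(\sqrt{\frac N{j(N-j)}}\Big)=O(k^{-1/2}).$$

For all other $j$, the discount factor in $\bar b$ is at most $e^{-k^{2/3}/100}$. Thus $\bar b=O(k^{-1/2})$, and (1) with $d=1$ gives (2) after enlarging $K$. ∎

## Appendix D: Proof of Theorem 3

### D.1 Binomial estimates and the upper bound

Let $b(R)=\Pr(T=k)$ and $\rho=f(F^{-1}(\alpha))/\alpha$. The following estimates are uniform over $|R-kp^*|\le2k^{3/5}$, where $Nq-k=O(k^{3/5})$.

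For $j-k=O(k^{1/3})$, we have

$$\frac{\Pr(T=j+1)}{\Pr(T=j)}=\frac{(N-j)q}{(j+1)(1-q)}=1+O(k^{-2/5}).$$

It follows that

$$\Pr(T=j)=(1+o(1))\,b(R)\quad\text{for }j-k=O(k^{1/3}).\tag{11}$$

The ratio above decreases in $j$ over the whole range of $T$. Since $k^{-2/5}=o(k^{-1/3})$, we also have $\bar b=b(R)$ for large $k$.

Direct differentiation gives

$$P_{\rm eq}'(R)=\frac{f(p)}q\,b(R),\qquad(\log b)'(R)=\frac{f(p)(k-Nq)}{kq(1-q)}=O(k^{-2/5}).$$

Hence, for every fixed real $a$ and every $R$ in the range of the theorem,

$$P_{\rm eq}(R+ak^{1/3})-P_{\rm eq}(R)=(\rho a+o(1))\,k^{1/3}b(R).\tag{12}$$

Inequality (1) with $d=1$ gives $P_{\rm DS}(R)\le P_{\rm eq}(R)+Kk^{1/3}b(R)$. By (12), the upper bound holds with any $\kappa_2>K/\rho$.

### D.2 The price lotteries

We will choose a large constant $B$ and then a small constant $\gamma\in(0,1)$. Put

$$R_0=R-17\gamma^2k^{1/3},\qquad p_0=R_0/k,\qquad k'=k+9,$$

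$$w=k^{-1/3},\qquad\Delta=\lfloor\gamma k^{1/3}\rfloor,\qquad L=Bk^{1/3},\qquad M=Nf(p_0)w.$$

We have $M=(\rho+o(1))k^{2/3}$. Given $B$, we can therefore take $\gamma$ so small that, for large $k$,

$$16\Delta L\le M,\qquad16\Delta\le L<M,\qquad68\rho\gamma\le1.\tag{13}$$

Divide the users into four classes by their reports:

$$1:\ [0,p_0-w],\qquad2:\ (p_0-w,p_0],\qquad3:\ (p_0,p_0+w],\qquad4:\ (p_0+w,\infty).$$

Let $n_j$ be the size of class $j$. In the rest of this appendix, $T=n_1+n_2$. Let $t_-=k'-\Delta$ and $t_+=k'+7\Delta$. The mechanism will succeed exactly on the set

$$S=\{T>t_+\}\ \cup\ \{T>t_-,\ \ n_1\ge t_+-M-L,\ \ T+n_3\ge t_++M-L\}.$$

Lowering a report cannot decrease $n_1$, $T$ or $T+n_3$. Thus $S$ is closed under lowering reports. On $S$, whenever $T\le t_+$, we have

$$n_2\le M+L,\qquad n_3\ge M-L.\tag{14}$$

Define

$$\eta_m=\frac{2\Delta}M\big(4\Delta-|m-k'-3\Delta|\big)_+.$$

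This sequence vanishes unless $t_-<m<t_+$. By (13), it satisfies $\eta_m\le8\Delta^2/M\le1/32$. We claim that

$$\eta_T(M-L)-\eta_{T-1}(M+L)\ge k'-T\qquad\text{for all }T>t_-.\tag{15}$$

By (13), the left side is at least $M(\eta_T-\eta_{T-1})-\Delta$. For $t_-<T\le k'+3\Delta$, this equals $\Delta$, which is at least $k'-T$. For larger $T$, it is at least $-3\Delta$, which is again at least $k'-T$. This proves (15).

Consider a user who sees $m$ *other* users in classes 1 and 2 together, $m_2$ others in class 2, and $m_3$ others in class 3. Let $\theta$ be the point of $[2\eta_m,1]$ nearest to

$$\frac{k'-\eta_{m+1}(M-L)+\eta_mm_2}{m+1}.\tag{16}$$

His lottery is as follows.

- He receives no offer with probability $1-\theta$.
- He is offered $p_0-w$ with probability $\eta_m$.
- He is offered $p_0+w$ with probability $\eta_m\min\{1,(M-L)/(m_3+1)\}$.
- He is offered $p_0$ with the remaining probability.

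This lottery depends only on the classes of the other users. A user *accepts* if his offer is at least his report.

**Lemma 2.** For large $k$, at every profile in $S$, the expected number of acceptances lies in $[k'-1,k']$. The expected sum of accepted prices is at most $p_0k'+16w\Delta^2$.

*Proof.* A user in class 1 or 2 has $m=T-1$. We first check that his $\theta$ equals (16). If $T>t_+$, then $\eta_{T-1}=\eta_T=0$, and (16) equals $k'/T\in[0,1]$. If $T\le t_+$, then (16) is at most $1$ by (14) and (15). It is also at least $(k'-8\Delta^2)/t_+\ge1/2\ge2\eta_m$.

The values of $m_2$ seen by these $T$ users sum to $(T-1)n_2$. Their expected number of offers is therefore

$$k'-\eta_T(M-L)+\eta_{T-1}n_2(1-1/T).$$

Among these, only offers of $p_0-w$ to class 2 are rejected. There are $\eta_{T-1}n_2$ such offers in expectation.

A user in class 3 has $m=T$ and $m_3+1=n_3$. By (14), this class contributes $\eta_T(M-L)$ expected acceptances. (If $T>t_+$, it contributes none and $\eta_T=0$.) Class 4 contributes none. The total is

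$$k'-\eta_{T-1}n_2/T\in[k'-1,k'].$$

In expectation, at most $\eta_{T-1}T+\eta_T(M-L)$ users accept $p_0+w$, and exactly $\eta_{T-1}n_1$ accept $p_0-w$. So the expected sum of accepted prices is at most

$$p_0k'+w\big(\eta_{T-1}n_2+\eta_T(M-L)\big)\le p_0k'+w\cdot\frac{8\Delta^2}M\cdot2M.\qquad∎$$

### D.3 Rounding the lotteries

Independent draws would create errors that are too large. We instead use the following form of the Beck–Fiala argument [18].

**Lemma 3.** Suppose that each of finitely many items carries a probability vector over finitely many options. Consider finitely many linear functions of these vectors, with coefficients in $[0,1]$, such that each item occurs in at most $8$ functions. Then one option can be chosen for every item so that each function changes by at most $8$.

*Proof.* Call an item *undecided* if its vector has at least two positive entries. Call a function *heavy* if more than $8$ undecided items occur in it.

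While some item is undecided, double counting shows that there are fewer heavy functions than undecided items. Each undecided item has at least one degree of freedom for changing its positive entries while keeping their sum. So some nonzero change of this kind preserves all heavy functions. Follow it until another entry becomes zero, and repeat. The process ends with all items decided.

A function keeps its value while it is heavy. Afterwards at most $8$ of its items change, and each alters its value by at most $1$. ∎

We apply Lemma 3 as follows. An item is a user together with a list of the other users' classes. Its probability vector is the lottery from Section D.2. For each list of all $N$ classes that lies in $S$, we take two functions: the expected number of acceptances, and the expected sum of accepted prices divided by $p_0+w$. An item occurs in at most four such lists, one for each class of its own user. Hence it occurs in at most $8$ functions.

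We obtain deterministic offers, each depending only on the other users' reports. By Lemma 2, at every profile in $S$, at least $k'-1-8=k$ users accept. For large $k$, the accepted prices sum to at most

$$R_0+9p_0+16\gamma^2k^{1/3}+8(p_0+w)\le R.$$

The mechanism hires all accepting users if the profile lies in $S$, and nobody otherwise. Since $S$ is closed under lowering reports, the reports at which a given user is hired form an initial interval, for any fixed reports of the others. We pay a hired user the right endpoint of this interval, which is at most his offer. The mechanism is therefore truthful and satisfies Definition 1.

The efficient randomized version rounds at the reported profile only. All members of a class have the same lottery. Place them at equally spaced points on a circle of length one, rotate uniformly at random, and assign offers by arcs whose lengths are the lottery's probabilities. Within each class, the count of each offer is within one of its mean. Only six pairs of class and offer lead to acceptance, so the same two bounds hold. On $S$, hire each accepting user and pay him the smaller of his offer and the supremum of his reports that keep the profile in $S$. The distribution of this price does not depend on his report, so this version is truthful as well.

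### D.4 The success probability

Condition on $T=j$, where $t_-<j\le t_+$. Then $n_2$ and $n_3$ are binomial, with means

$$j\,\frac{F(p_0)-F(p_0-w)}{F(p_0)}\qquad\text{and}\qquad(N-j)\,\frac{F(p_0+w)-F(p_0)}{1-F(p_0)}.$$

The density is Lipschitz, and $j=NF(p_0)+O(k^{3/5})$. So both means are $M+O(k^{1/3})$, and both variances are $O(k^{2/3})$. These constants do not depend on $B$ or $\gamma$. By Chebyshev's inequality, we can choose $B$ so that

$$n_2\le M+L/2\qquad\text{and}\qquad n_3\ge M-L/2$$

both hold with conditional probability at least $31/32$. When they hold, the profile lies in $S$, because $T\ge t_+-8\Delta\ge t_+-L/2$.

Now apply (11) at $R_0$, and note that $b(R_0)=(1+o(1))b(R)$. We get

$$\begin{aligned}\Pr(S)-P_{\rm eq}(R_0)&\ge\Pr(t_-<T<k)-\tfrac1{32}\Pr(t_-<T\le t_+)\\&=\big(\tfrac34\gamma+o(1)\big)k^{1/3}b(R).\end{aligned}$$

By (12) and (13),

$$P_{\rm eq}(R)-P_{\rm eq}(R_0)=(17\rho\gamma^2+o(1))k^{1/3}b(R)\le\big(\tfrac14\gamma+o(1)\big)k^{1/3}b(R).$$

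Hence $\Pr(S)\ge P_{\rm eq}(R)+(\gamma/2-o(1))k^{1/3}b(R)$. By (12), the lower bound holds with $\kappa_1=\gamma/(4\rho)$.

The last statement of the theorem follows from (12) and $b(kp^*)=\Theta(k^{-1/2})$. ∎

## Appendix E: Proof of Proposition 2

### E.1 Proof of part (a)

Let $u=k^{-1/2}\log k$ and $j=\lceil\sqrt k\log^2k\rceil$. Hire the $k$ cheapest users, breaking ties by index, if

$$c_{(k)}\le p^*+u\qquad\text{and}\qquad c_{(k-j)}\le p^*-u.$$

Otherwise hire nobody. A hired user remains hired if he lowers his report. Let $z_i(c_{-i})$ be the supremum of the reports at which user $i$ is hired. Paying $z_i$ would be truthful.

Instead, pay a hired user who reports $c$ the amount

$$\beta(c)=\mathbb E[z_i\mid i\text{ is hired when he reports }c],$$

with $\beta(c)=c$ if this event has probability zero. The expected payment for every report is unchanged, so the mechanism is Bayesian. For a hired user, $c\le\beta(c)\le p^*+u$.

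Let $c'$ be the $k$th smallest cost among the other $N-1$ users. Then $z_i\le\min\{c',p^*+u\}$. Let $G$ be the event that $p^*-u<c'\le p^*+u$ and that at least $k-j$ other users have cost at most $p^*-u$.

The expected number of other users below $p^*\pm u$ is $k\pm\Theta(\sqrt k\log k)$. Hoeffding's inequality therefore gives $\Pr(G)=1-O(k^{-2})$. On $G$ the collaboration succeeds, and user $i$ is hired at every report $c\le p^*-u$.

The variable $F(c')$ has a Beta$(k,N-k)$ distribution, with mean $k/N$ and variance $O(1/k)$. On $G$, the Lipschitz assumption gives

$$c'=p^*+\frac{F(c')-k/N}{f(p^*)}+O\big((F(c')-k/N)^2\big).$$

Hence, for every $c\le p^*-u$,

$$\beta(c)\le\frac{\mathbb E[\min\{c',p^*+u\}]}{\Pr(G)}=p^*+O(1/k).$$

At every success, at most $j$ hired users report more than $p^*-u$. The total payment is thus always at most $kp^*+O(1)+ju=kp^*+O(\log^3k)$.

### E.2 Proof of part (b)

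We may assume $q>0$. For a Bayesian mechanism, apply Myerson's formula to each user's hiring probability and payment averaged over $c_{-i}$. This gives measures $\nu_i$ that do not depend on the profile. The argument of Section C.1 shows that (6) holds in expectation under the original prior.

Apply (8) with $\lambda=1$, $g=1$ and $\varepsilon=\delta=0$, and use $x_i\le x$. We get $k\,\mathbb E[x]\le\mathbb E[xY]$. The variable $Y$ has mean $Nq$ and variance at most $2Nq<2k$. By the Cauchy–Schwarz inequality and $x^2\le x$,

$$(k-Nq)\,\mathbb E[x]\le\mathbb E[x(Y-Nq)]\le\sqrt{2k\,\mathbb E[x]}.$$

Rearranging proves (b). ∎

## Appendix F: Proof of Theorem 4

The row for clock auctions follows from Theorem 1(a). For the other rows, note that Proposition 2(b) gives

$$P_{\rm B}(R)=O(k/t^2)\qquad\text{whenever }R\le kp^*-t\text{ and }0<t\le k^{3/5}.\tag{17}$$

*Rewards.* Since $s>1/2$, the central limit theorem gives $R_{\rm eq}(s)-kp^*=\Theta(\sqrt k)$. The function $P_{\rm eq}$ is continuous and strictly increasing in the range of Theorem 3. That theorem therefore places both $R_{\det}(s)$ and $R_{\rm DS}(s)$ in the interval

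$$\big[R_{\rm eq}(s)-\kappa_2k^{1/3},\ R_{\rm eq}(s)-\kappa_1k^{1/3}\big].$$

By (17) and Proposition 2(a), we have $kp^*-O(\sqrt k)\le R_{\rm B}(s)\le kp^*+O(\log^3k)$. This proves the entries for rewards.

*Profits.* Put $W=V-kp^*=\Theta(k)$. By Hoeffding's inequality, equal sharing succeeds with probability at least $1-1/k$ at some reward $kp^*+O(\sqrt{k\log k})$. So every class earns at least $W-O(\sqrt{k\log k})$.

A reward above $kp^*+k^{3/5}/2$ earns less than this. By (17), a reward below $kp^*-k^{3/5}/2$ earns only $o(k)$. We may therefore restrict all suprema to $|R-kp^*|\le k^{3/5}/2$.

The upper bound in Theorem 3 now gives $\Pi_{\rm DS}\le\Pi_{\rm eq}+\kappa_2k^{1/3}$. Conversely, let $\hat R$ be an optimal reward for equal sharing. Then $P_{\rm eq}(\hat R)\to1$. Applying the lower bound in Theorem 3 at $\hat R-\kappa_1k^{1/3}$ gives

$$\Pi_{\det}\ge(V-\hat R+\kappa_1k^{1/3})P_{\rm eq}(\hat R)=\Pi_{\rm eq}+(\kappa_1-o(1))k^{1/3}.$$

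It remains to treat Bayesian mechanisms. Proposition 2(a) gives $\Pi_{\rm B}\ge W-O(\log^3k)$. By (17), a reward that lies below $kp^*$ by a large enough multiple of $\sqrt k$ succeeds with probability at most $1/2$. Hence $\Pi_{\rm B}\le W+O(\sqrt k)$.

For a small enough constant $a>0$, the Berry–Esseen theorem gives $1-P_{\rm eq}(R)\ge k^{-1/4}$ whenever $R\le kp^*+a\sqrt{k\log k}$. At such rewards, equal sharing earns at most

$$(W+k^{3/5})(1-k^{-1/4})=W-\Omega(k^{3/4}).$$

At larger rewards, it earns at most $W-a\sqrt{k\log k}$. Thus $\Pi_{\rm eq}=W-\Theta(\sqrt{k\log k})$, and so $\Pi_{\rm B}-\Pi_{\rm eq}=\Theta(\sqrt{k\log k})$. ∎
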